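\documentclass[aps,reprint,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Second Law of Synergy: Anharmonic lattices and soft fluids turn entropy production into synergy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
Synergy dominates in distributions drawn at random from standard priors, but it has been unclear whether physical laws have any reason to produce it. Here we identify such a reason. We study real-analytic, volume-preserving dynamics of $n$ components under a Lie-bracket condition. We verify the condition for connected lattices with couplings beyond cubic order, and for fluids whose pair potential has no vanishing Fourier coefficient. Without any ergodic hypothesis, we prove that every proper subsystem relaxes in total variation and in entropy, even if it omits only one component. This holds for initial densities bounded by a multiple of an invariant one, outside a set of times of density zero. The entropy production $\Delta$ is therefore stored entirely at order $n$, and the O-information ends exactly $(n-2)\Delta$ below that of the relaxed ensemble. For translation-invariant models on a torus, started from independent, identically and non-uniformly distributed particles with bounded energy per particle, the O-information falls from zero to at most $-\frac12 n\log n+O(n)$, whatever the coupling strength. In the weak-coupling limit, a gas released from half of its box reaches $-n(n-2)$ bits. This synergy is provably hard to observe: at late times, arbitrarily weak measurement noise on one component conceals it.
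\end{abstract}

\maketitle

\section*{Introduction}

A collection of variables can be strongly interdependent while all of its parts look featureless. Such structure is called \emph{synergy}~\cite{williams}, and its prevalence is commonly assessed by the sign of the O-information~\cite{rosas2019}. Liardi \emph{et al.}~\cite{liardi} recently showed that Dirichlet and Wishart ensembles become strongly synergistic as they grow, and that standard models miss much of this structure. They called synergy the dark matter of statistics. They left open whether it is also prevalent in real systems, and which factors would be responsible. Physical distributions are not drawn from a prior: they are generated by dynamics, often from simple initial conditions and through pairwise forces.

Earlier work points towards a dynamical answer. Synergy has been observed to grow in cellular automata~\cite{rosas2018}, and it can arise from frustrated pairwise couplings in Gaussian models~\cite{caprioglio}. Entropy production has long been interpreted as a build-up of correlations~\cite{jaynes,esposito}, although this does not say of what order they are. Classical ensembles are known to relax weakly, one observable at a time~\cite{kvn,kozlov}, but weak convergence does not determine entropies. Entropy growth for selected variables has been derived assuming that the other variables relax quickly~\cite{ding}. In quantum mechanics, sufficiently small subsystems equilibrate~\cite{linden}, and scrambling is diagnosed by a negative tripartite information~\cite{hosur}.

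In this work, we locate the missing information exactly for a broad class of closed classical systems, defined by analyticity and a bracket condition. Any $n-1$ of their $n$ components relax completely, although the entropy of the whole never changes. Everything that relaxation appears to destroy is thus retained as synergy of the highest possible order. We then exhibit lattices and fluids that are driven from independence to synergy-dominance, and show why measurements fail to reveal it.

\section*{Results}

\subsection*{Ignoring one component is enough for relaxation}

By a \emph{closed system} we mean the following.
\begin{itemize}
\item There are $n\ge3$ components. Component $j$ takes values in a finite product $\X_j$ of lines $\R$ and circles $\T=\R/\mathbb Z$.
\item The state follows the flow $\phi_t$ of a complete, divergence-free, real-analytic vector field $b$ on $\X=\prod_j\X_j$.
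\item The flow preserves a probability density $\mu>0$ with finite entropy and finite second moments, for example a canonical ensemble.
\end{itemize}
An initial density is \emph{admissible} if $\rho_0\le C\mu$ for some constant $C$. It evolves as $\rho_t=\rho_0\circ\phi_{-t}$, so its differential entropy $H(\rho_t)$ is constant. We write $\rho^A$ for the marginal on a set $A$ of components, and $\rho^{-j}$ for the marginal that omits $j$. Logarithms are natural.

Some information never relaxes. Call $\psi\in L^2(\mu)$ a \emph{mode} if $\psi\circ\phi_t=e^{i\omega t}\psi$ for some real $\omega$ and all $t$. Modes describe conserved quantities ($\omega=0$) and perpetual oscillations ($\omega\neq0$). Let $\K$ be the $\sigma$-algebra they generate. The \emph{relaxed ensemble} $\bar\rho_t$ is the unique $\K$-measurable density that gives each event in $\K$ the same probability as $\rho_t$ does. It is the maximum-entropy description that keeps this information and nothing else, and it satisfies $\bar\rho_t=\bar\rho_0\circ\phi_{-t}$. The \emph{entropy production} is
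\begin{equation}\label{eq:delta}
\Delta:=H(\bar\rho_0)-H(\rho_0)=D(\rho_0\|\bar\rho_0)\ge0 ,
\end{equation}
where $D$ is the relative entropy. If the flow is mixing on the level sets of its conserved quantities, then $\bar\rho_t$ is the microcanonical average of $\rho_0$, and $\Delta$ is the familiar entropy increase. We do not assume this.

By the theorem of Koopman and von Neumann~\cite{kvn}, there is a set of times $J\subset[0,\infty)$ of density one such that
\begin{equation}\label{eq:weak}
\lim_J\int F\,(\rho_t-\bar\rho_t)=0
\end{equation}
for all bounded measurable $F$. Here $\lim_J$ is the limit as $t\to\infty$ within $J$. All our results hold for any $J$ satisfying Eq.~\eqref{eq:weak}. In mixing systems they are therefore ordinary limits.

The distance $\|\rho_t-\bar\rho_t\|_1$ is constant in time, so Eq.~\eqref{eq:weak} cannot be strengthened for the whole system. For subsystems it can. Let $\mathfrak L_j$ be the smallest Lie algebra of vector fields that contains the coordinate fields of $\X_j$ and is closed under $Y\mapsto[b,Y]$. We say that component $j$ \emph{steers} the system if $\mathfrak L_j$ spans the tangent space of $\X$ at one point at least. This is a form of H\"ormander's condition~\cite{hormander}. It says that repeated perturbations of $j$ could displace the state in every direction. No perturbation is actually applied.

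\begin{theorem}\label{thm:relax}
Consider a closed system with an admissible initial density. If component $j$ steers the system, then every set $A$ of components with $j\notin A$ satisfies
\[
\lim_J\|\rho_t^A-\bar\rho_t^A\|_1=0,\qquad
\lim_J\big[H(\rho_t^A)-H(\bar\rho_t^A)\big]=0 .
\]
\end{theorem}

Thus a single unobserved component acts as a complete coarse-graining for all the others, however many they are. Proofs of all results are given in \textit{Methods}.

\subsection*{Entropy production is converted into synergy}

The total correlation, dual total correlation and O-information of a density are~\cite{rosas2019}
\begin{align*}
\TC(\rho)&=\textstyle\sum_j H(\rho^{j})-H(\rho),\\
\DTC(\rho)&=\textstyle\sum_j H(\rho^{-j})-(n-1)H(\rho),\\
\Omega(\rho)&=\TC(\rho)-\DTC(\rho).
\end{align*}
The first two are non-negative, and $\Omega<0$ indicates synergy-dominance. Theorem~\ref{thm:relax} determines every term other than $H(\rho)$, which is conserved. This gives our central result.

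\begin{theorem}[Second law of synergy]\label{thm:law}
Consider a closed system steered by each of its components, with an admissible initial density. Then
\begin{align}
\lim_J\big[\TC(\rho_t)-\TC(\bar\rho_t)\big]&=\Delta,\nonumber\\
\lim_J\big[\DTC(\rho_t)-\DTC(\bar\rho_t)\big]&=(n-1)\Delta,\nonumber\\
\lim_J\big[\Omega(\rho_t)-\Omega(\bar\rho_t)\big]&=-(n-2)\Delta.\label{eq:law}
\end{align}
\end{theorem}

The name refers to the balance between the initial and the late state; no monotonicity in time is claimed.

The conclusion does not depend on choosing $\Omega$ as the measure of synergy. The densities $\rho_t$ and $\bar\rho_t$ come to agree on all proper subsystems, yet their entropies differ by $\Delta$. This is the signature of an $n$-variable parity constraint carrying $\Delta$ nats. For example, split the components other than $j$ into non-empty groups $A$ and $B$. The quantity $I(X_j;X_A,X_B)-I(X_j;X_A)-I(X_j;X_B)$ equals synergy minus redundancy in every partial information decomposition~\cite{williams}. It ends exactly $\Delta$ above its relaxed value.

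\subsection*{Anharmonic lattices and soft fluids obey the law}

We now consider particles $X_j=(q_j,p_j)$ with Hamiltonian $\mathcal H=\frac12\sum_j|p_j|^2+\Phi(q)$, in two families. Both are closed systems with $\mu\propto e^{-\beta\mathcal H}$, for any $\beta>0$.

In an \emph{anharmonic lattice}, the positions all lie in $\T$ or all lie in $\R$, and
\[
\Phi(q)=\sum_jW_j(q_j)+\sum_{\{j,k\}\in E}V_{jk}(q_j-q_k),
\]
where $E$ is the edge set of a connected graph. The potentials are real-analytic, and no $V_{jk}$ is a polynomial of degree at most three. On $\T$ this just means that no $V_{jk}$ is constant. On $\R$ we also require $\Phi\ge c|q|^2-c'$ for some $c>0$ and $c'$. Examples are rotor (XY) networks and pinned Fermi--Pasta--Ulam--Tsingou lattices.

In a \emph{soft fluid}, $q_j\in\T^d$ and $\Phi=\sum_{j<k}V(q_j-q_k)$. The potential $V$ is even and real-analytic, and its Fourier coefficients satisfy $\hat V(m)\neq0$ for all $m\neq0$. An example is the periodic Gaussian-core fluid.

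\begin{theorem}\label{thm:steer}
Every anharmonic lattice and every soft fluid is steered by each of its particles.
\end{theorem}

Equation~\eqref{eq:law} therefore holds in all these models, whether their motion is chaotic, integrable or mixed. The couplings may be identical and the graph may have any symmetry. Steering conditions have been studied before for networks attached to real sources of noise~\cite{cuneo,lykov}, whereas the dynamics here is deterministic.

\subsection*{Expanding gases become synergy-dominated}

Equation~\eqref{eq:law} compares two ensembles. Determining the sign of $\Omega(\rho_t)$ also requires a lower bound on $\Delta$, which we can obtain without knowing whether the system thermalises.

By a \emph{translation-invariant model} we mean a soft fluid, or an anharmonic lattice on $\T$ with all $W_j=0$ (in which case $d=1$). We start the particles independently from a common density
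\begin{equation}\label{eq:init}
\rho_*(q,p)\le Ce^{-\beta|p|^2/2},
\end{equation}
so that $\rho_0=\rho_*^{\otimes n}$ is admissible and $\Omega(\rho_0)=0$. Let $r$ be the dimension of the span of those $m\in\mathbb Z^d$ for which $\E\,e^{2\pi i m\cdot q_1}\ne0$. Thus $r\ge1$ whenever the initial positions are not uniform. Let $\sigma=-H(q_1|p_1)\ge0$, evaluated under $\rho_*$.

\begin{theorem}\label{thm:gas}
Consider a translation-invariant model started from $\rho_*^{\otimes n}$, with $\rho_*$ as in Eq.~\eqref{eq:init}.

(a) If $\E\,\mathcal H-\min\Phi\le n\varepsilon$, then
\[
\limsup_J\,\Omega(\rho_t)\le-\frac r2\,(n-1)\log n+Kn ,
\]
where $K$ depends only on $\rho_*$ and $\varepsilon$.

(b) Fix $n$ and replace $\Phi$ by $\lambda\Phi$, with $\lambda>0$ and $J$ depending on $\lambda$. Then
\[
\lim_{\lambda\to0}\ \limsup_J\,\big|\Omega(\rho_t)+n(n-2)\sigma\big|=0 .
\]
\end{theorem}

The energy per particle $\varepsilon$ stays bounded as $n$ grows for lattices with bounded degrees and couplings. It also does so for the Gaussian-core fluid of fixed strength and range $n^{-1/d}$. By part (a), all sufficiently large systems of these kinds are synergy-dominated at most times, for any fixed non-uniform initial profile. Their synergy is at least of the order $n\log n$ found for Wishart ensembles in Ref.~\cite{liardi}.

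Part (b) gives a much larger value. For a gas with Maxwellian velocities that initially fills half of the box uniformly, $\sigma=\log2$, and the limit is $-n(n-2)$ bits. The proof shows that any $n-1$ particles become independent in this limit. The general bound $\Omega\ge-(n-2)\TC$ is then attained, so the gas is as synergistic as its total correlation allows. With no interaction at all, $\Omega$ would remain zero for ever. Harmonic forces acting on independent, identical Gaussian particles also leave it at zero (see \textit{Appendix}).

\subsection*{The synergy produced is hidden from measurement}

The ensembles $\rho_t$ and $\bar\rho_t$ differ by $(n-2)\Delta$ in O-information. We now ask whether data can tell them apart. A \emph{noisy reading} of $X_j$ is the output $Y$ of a fixed channel with density $\kappa(y|x_j)$ relative to a $\sigma$-finite measure. This includes additive Gaussian noise of any positive variance, and rounding to any finite precision.

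\begin{theorem}\label{thm:dark}
Consider a closed system with an admissible initial density.

(a) For every $N$ and every measurable $B\subset\X^N$,
\[
\lim_J\big[\rho_t^{\otimes N}(B)-\bar\rho_t^{\otimes N}(B)\big]=0 .
\]

(b) If $j$ steers the system and $Y$ is a noisy reading of $X_j$, then the total variation distance between the laws of $(Y,X_{-j})$ under $\rho_t$ and under $\bar\rho_t$ tends to zero along $J$.
\end{theorem}

Part (a) is a direct consequence of weak convergence. It says that no fixed analysis of a fixed number of exact samples separates the two ensembles at late times. An observer who knows $t$ and the equations of motion could still succeed when $\Delta>0$, by integrating the samples backwards. Part (b) shows that even this observer eventually fails, with any fixed number of samples, if just one component is read imperfectly.

\section*{Discussion}

\begin{quotation}
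\noindent\textit{The entropy of the world tends to a maximum.}
\end{quotation}
\begin{flushright}
R. Clausius (1865)
\end{flushright}

For the systems studied here, the relaxation that Clausius described takes place in every proper subsystem, although the entropy of the whole stays fixed. The discrepancy between these two facts is synergy, and its size is the entropy production.

\subsection*{Synergy in physical systems}

These results give a mechanical counterpart to both claims of Ref.~\cite{liardi}. Synergy can become dominant without a random prior, higher-order forces, criticality or chaos. It is also hard to capture for a reason that no choice of statistical model removes.

They further show that the interaction graph alone does not fix the informational character of a system. A chain of rotors in canonical equilibrium is a Markov chain, so it has $\Omega\ge0$~\cite{liardi}. The same chain, if it is long and is released from a non-uniform product state, has $\Omega<0$ at most times.

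\subsection*{Limitations and future work}

Our theorems give no rate of convergence. The limit of long times is taken before those of large size or weak coupling. The theorems concern an isolated classical ensemble at a definite time, so they make no claim about noisy dynamics or about statistics pooled along one trajectory.

The variables are continuous. At each fixed time, $\Omega(\rho_t)$ is the limit of the O-information of finer and finer discretisations, because this is true of mutual information. However, the resolution required is not controlled.

Analyticity excludes hard spheres and singular potentials. For lattices outside the translation-invariant family we prove the law~\eqref{eq:law}, but we do not determine the sign of $\Omega$. Finally, one expects $\Delta$ to be proportional to $n$ at fixed coupling, which would make $-\Omega$ of order $n^2$. We prove this scaling only in the weak-coupling limit.

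\subsection*{Conclusion}

In analytic closed systems steered by each component, entropy production and synergy production are the same process. Pairwise forces and independent initial conditions are enough to generate statistical dark matter in large amounts.

\section*{Methods}

\subsection*{The relaxed ensemble}

The operators $U_tG=G\circ\phi_{-t}$ form a strongly continuous unitary group on $L^2(\mu)$. The modulus of a mode is invariant, so every mode is a limit of bounded modes. Bounded modes are closed under products and conjugation. Hence the closed span of the modes is $L^2(\K)$, and $\E_\mu[\,\cdot\,|\K]$ commutes with $U_t$. The density $\mu$ is $\K$-measurable because it is invariant.

Put $f=\rho_0/\mu$, $\bar f=\E_\mu[f|\K]$ and $h=f-\bar f$. Then $f$ and $\bar f$ take values in $[0,C]$, and
\[
\rho_t=\mu\,U_tf,\qquad \bar\rho_t=\mu\,U_t\bar f .
\]
Since $\log\bar\rho_0$ is $\K$-measurable, it has the same mean under $\rho_0$ and $\bar\rho_0$. This gives the second equality in Eq.~\eqref{eq:delta}.

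The function $h$ is orthogonal to all modes. For an orthonormal basis $(e_k)$, Wiener's theorem shows that $\sum_k2^{-k}|\langle U_th,e_k\rangle|^2$ has time average zero. It therefore tends to zero along a set $J$ of density one. Along $J$ we have $U_th\to0$ weakly, which is equivalent to Eq.~\eqref{eq:weak}.

\begin{lemma}\label{lem:cont}
Let $\gamma>0$ be a probability density with finite entropy and finite second moments. Among densities $\rho\le C\gamma$, each $H(\rho^A)$ is finite and is a uniformly continuous function of $\rho^A\in L^1$.
\end{lemma}

\begin{proof}
The relative entropy of $\gamma$ with respect to a product of Gaussian and uniform densities is finite. By data processing, the same is true of $\gamma^A$, so $\log\gamma^A\in L^1(\gamma^A)$. With $u=\rho^A/\gamma^A\in[0,C]$,
\[
H(\rho^A)=-\int (u\log u)\,\gamma^A-\int (u\log\gamma^A)\,\gamma^A .
\]
Both terms are uniformly continuous in $u\in L^1(\gamma^A)$. For the first, this is because $z\log z$ is uniformly continuous on $[0,C]$. For the second, it is because $u$ is bounded and $\log\gamma^A$ is integrable.
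\end{proof}

\subsection*{An averaging lemma}

Let $P=\E_\mu[\,\cdot\,|X_{-j}]$. The key step is that $P$ turns weak convergence into strong convergence. This is in the spirit of velocity averaging~\cite{glps}. The idea of iterating an averaging operator until it has a density, under a bracket condition, comes from the theory of Radon transforms~\cite{cnsw}. Combining compactness with Wiener's theorem is the idea behind the RAGE theorem, which was applied to flows in Ref.~\cite{ckrz}. We give a complete proof of the version we need. Norms and inner products in this subsection are those of $L^2(\mu)$.

\begin{lemma}\label{lem:avg}
Suppose that $j$ steers the system. Let $G_l$ be uniformly bounded real functions that tend weakly to zero, and suppose that $\sup_l\|U_sG_l-G_l\|\to0$ as $s\to0$. Then $\|PG_l\|\to0$.
\end{lemma}

\begin{proof}
Let $M=\dim\X$. For $y\in\X_j$, let $\tau_y$ translate component $j$ by $y$. Define
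\begin{align*}
\pi_{s,y}&=\phi_{-s}\circ\tau_y\circ\phi_s,\\
\Psi(x,\mathbf s,\mathbf y)&=\pi_{s_M,y_M}\circ\dots\circ\pi_{s_1,y_1}(x).
\end{align*}

\emph{Step 1: $D_{\mathbf y}\Psi$ is surjective at some point.} We follow Krener's argument~\cite{krener}. Let $\mathbf e_i$ be a coordinate direction of $\X_j$. The maps $\pi_{s,\alpha\mathbf e_i}$, $\alpha\in\R$, form the flow of the vector field $Y_{s,i}=\phi_s^*\partial_i$. The $k$-th derivative of $Y_{s,i}$ at $s=0$ is $\mathrm{ad}_b^k\partial_i$. These derivatives generate $\mathfrak L_j$ as a Lie algebra, because $\mathrm{ad}_b=[b,\cdot\,]$ is a derivation.

Let $O$ be the non-empty open set on which $\mathfrak L_j$ spans, and fix $x\in O$. We claim that for each $k\le M$ there are pairs $(s_1,i_1),\dots,(s_k,i_k)$ such that
\[
(\alpha_1,\dots,\alpha_k)\mapsto \pi_{s_k,\alpha_k\mathbf e_{i_k}}\circ\dots\circ\pi_{s_1,\alpha_1\mathbf e_{i_1}}(x)
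\]
embeds some non-empty open subset of $\R^k$ as a submanifold $S_k\subset O$.

For $k=0$, take $S_0=\{x\}$. Suppose the claim holds for some $k<M$. If every $Y_{s,i}$ were everywhere tangent to $S_k$, then so would be their $s$-derivatives and all brackets of these. This is impossible, since $\mathfrak L_j$ spans on $O$. Hence some $Y_{s,i}$ fails to be tangent at some point of $S_k$. Appending its flow gives a map of rank $k+1$ at that point, with $\alpha_{k+1}=0$. Restricting to a small neighbourhood gives $S_{k+1}$. The case $k=M$ completes this step.

\emph{Step 2: a Markov chain with a density.} The map $\Psi$ is real-analytic on the connected manifold $\X\times\R^M\times\X_j^M$. By Step 1, the analytic function $\det(D_{\mathbf y}\Psi\,D_{\mathbf y}\Psi^{\top})$ is not identically zero, so it is non-zero almost everywhere. Thus $(x,\mathbf s,\mathbf y)\mapsto(x,\Psi)$ is a submersion almost everywhere. It therefore maps absolutely continuous measures to absolutely continuous measures.

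Consider a Markov chain started at $Z_0\sim\mu$. Each transition consists of four operations: draw $s$ uniformly from $[0,1]$; apply $\phi_s$; redraw component $j$ from its $\mu$-conditional law given the others; apply $\phi_{-s}$. The chain preserves $\mu$, and its transition operator is
\[
Q=\int_0^1U_{-s}PU_s\,ds .
\]
Each redrawing is a translation by a random vector that has a conditional density. So $Z_M=\Psi(Z_0,\mathbf s,\mathbf y)$, where $(Z_0,\mathbf s,\mathbf y)$ has a joint density. It follows that $(Z_0,Z_M)$ has a density $\Gamma\in L^1(\mu\otimes\mu)$ relative to $\mu\otimes\mu$.

\emph{Step 3: conclusion.} We have
\[
\langle G_l,Q^MG_l\rangle=\iint G_l(x)G_l(x')\Gamma(x,x')\,\mu(dx)\mu(dx').
\]
If $\Gamma$ were a finite sum of products of bounded functions of $x$ and of $x'$, this would tend to zero by weak convergence. Such sums are dense in $L^1(\mu\otimes\mu)$, and the $G_l$ are uniformly bounded. Hence $\langle G_l,Q^MG_l\rangle\to0$.

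The operator $Q$ is self-adjoint and positive. Jensen's inequality for its spectral measure gives
\[
\langle G_l,QG_l\rangle^M\le\|G_l\|^{2M-2}\langle G_l,Q^MG_l\rangle\to0 .
\]
Now $\langle G_l,QG_l\rangle=\int_0^1\|PU_sG_l\|^2ds$. Averaging the triangle inequality over $s\in[0,\delta]$, for $0<\delta\le1$, yields
\[
\|PG_l\|\le\sup_{0\le s\le\delta}\|U_sG_l-G_l\|+\sqrt{\langle G_l,QG_l\rangle/\delta}\,.
\]
Let $l\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection*{Relaxation of subsystems}

Let $\chi$ be a bounded real function, and let $t_l\to\infty$ in $J$. The functions $G_l=\chi\,U_{t_l}h$ are uniformly bounded and tend weakly to zero. Moreover, in $L^2(\mu)$,
\[
\|U_sG_l-G_l\|\le\|h\|_\infty\|U_s\chi-\chi\|+\|\chi\|_\infty\|U_sh-h\| .
\]
So Lemma~\ref{lem:avg} applies whenever $j$ steers, and gives
\begin{equation}\label{eq:weighted}
\lim_J\|P(\chi\,U_th)\|_{L^1(\mu)}=0 .
\end{equation}
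Since $h$ is bounded, truncation extends Eq.~\eqref{eq:weighted} to all $\chi\in L^1(\mu)$.

\emph{Proof of Theorem~\ref{thm:relax}.} For $\chi=1$, the norm in Eq.~\eqref{eq:weighted} equals $\|\rho_t^{-j}-\bar\rho_t^{-j}\|_1$. Further marginalisation cannot increase this distance. Both $\rho_t$ and $\bar\rho_t$ are at most $C\mu$, so Lemma~\ref{lem:cont} gives the statement about entropies.\hfill$\square$

\emph{Proof of Theorem~\ref{thm:law}.} Every proper subset omits a steering component, so Theorem~\ref{thm:relax} applies to it. For the whole system, conservation of volume gives $H(\rho_t)-H(\bar\rho_t)=-\Delta$ at all times. The coefficients of $H(\rho)$ in $\TC$, $\DTC$ and $\Omega$ are $-1$, $-(n-1)$ and $n-2$, respectively.\hfill$\square$

\emph{Proof of Theorem~\ref{thm:dark}.} By Eq.~\eqref{eq:weak}, the integral of $\rho_t^{\otimes N}-\bar\rho_t^{\otimes N}$ against any product of $N$ bounded functions tends to zero along $J$. Such products span a dense subspace of $L^1(\mu^{\otimes N})$, and both densities are at most $C^N\mu^{\otimes N}$. This proves (a).

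For (b), let $\nu$ be the reference measure of the channel and put $\chi_y(x)=\kappa(y|x_j)$. The $L^1$ distance between the two laws is
\[
\int\|P(\chi_y\,U_th)\|_{L^1(\mu)}\,\nu(dy).
\]
The integrand is at most $\|h\|_\infty\|\chi_y\|_{L^1(\mu)}$, whose $\nu$-integral is $\|h\|_\infty$. It tends to zero for almost every $y$ by Eq.~\eqref{eq:weighted}. Dominated convergence finishes the proof.\hfill$\square$

\subsection*{Steering in lattices and fluids}

Here we prove Theorem~\ref{thm:steer}. The vector field is
\[
b=\sum_k\big(p_k\cdot\partial_{q_k}-\nabla_k\Phi\cdot\partial_{p_k}\big).
\]
Fix $j$, and let $\mathcal D$ be the span of $\mathfrak L_j$ over the field of quotients of real-analytic functions on $\X$. By the Leibniz rule, $\mathcal D$ is closed under brackets and under $[b,\cdot\,]$. It suffices to show that $\mathcal D$ contains all coordinate fields. Indeed, $\mathfrak L_j$ then spans wherever the finitely many denominators involved are non-zero.

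Call particle $u$ \emph{reached} if all components of $\partial_{p_u}$ lie in $\mathcal D$. In that case so do those of $\partial_{q_u}=[\partial_{p_u},b]$. Particle $j$ is reached. By connectivity, it is enough to show that the neighbours $w$ of a reached particle $u$ are reached. Write $z_w=q_u-q_w$.

\subsubsection*{Soft fluids}

Bracket $b$ repeatedly with components of $\partial_{q_u}$, and discard the terms along $\partial_{p_u}$. This shows that $\mathcal D$ contains
\[
F_\alpha=\sum_{w\ne u}(\partial^\alpha\nabla V)(z_w)\cdot\partial_{p_w}
\]
for every non-zero multi-index $\alpha$.

Take a configuration in which the $z_w$ are distinct. Suppose that a covector $(\xi_w)_{w\neq u}$ annihilates all the $F_\alpha$ there. Then the analytic function $z\mapsto\sum_w\xi_w\cdot\nabla V(z_w+z)$ is constant. Since $\hat V(m)\ne0$ for $m\neq0$, its Fourier coefficients give
\[
\sum_w(\xi_w\cdot m)\,e^{2\pi im\cdot z_w}=0\qquad\text{for all }m\in\mathbb Z^d .
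\]
So the distribution $\sum_w\xi_w\cdot\nabla\delta_{z_w}$ vanishes. The points are distinct, and hence every $\xi_w=0$.

Therefore some $d(n-1)$ of the fields $F_\alpha$ have a determinant that is not identically zero. By Cramer's rule, every $w$ is reached.

\subsubsection*{Anharmonic lattices}

Orient the edges so that their potentials read $V_{uw}(z_w)$. Let $\mathcal A$ be the real vector space of tuples $a=(a_w)$, indexed by the neighbours of $u$, of analytic functions of one variable such that
\[
F_a:=\sum_wa_w(z_w)\,\partial_{p_w}\in\mathcal D .
\]
Computing $[\partial_{q_u},b]$ shows that $(V_{uw}'')\in\mathcal A$. Direct calculation gives
\begin{align*}
[\partial_{q_u},F_a]&=F_{a'},\\
[F_a,b]&=\sum_w\big(a_w\,\partial_{q_w}-(p_u-p_w)\,a_w'\,\partial_{p_w}\big),\\
[F_a,[F_a,b]]&=\sum_w2a_wa_w'\,\partial_{p_w}=F_{(a^2)'} .
\end{align*}
The last bracket is the symmetric product of geometric control theory~\cite{lewis}. Thus $\mathcal A$ is closed under $a\mapsto a'$ and $a\mapsto(a^2)'$, applied componentwise.

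We claim that, for each $w$, the space $\mathcal A_w=\{a_w:a\in\mathcal A\}$ is infinite-dimensional. Suppose not. Being closed under differentiation, it then consists of sums $\sum_\zeta R_\zeta(z)e^{\zeta z}$. The exponents $\zeta$ lie in a finite subset of $\mathbb C$, and the $R_\zeta$ are polynomials of bounded degree. There are two cases.
\begin{itemize}
\item Some non-zero exponent occurs. Let $\zeta$ be an occurring exponent of maximal modulus, and let it occur in $a_w$. Two occurring exponents can add up to $2\zeta$ only if both equal $\zeta$. So $2\zeta$ occurs in $(a_w^2)'$, contradicting maximality.
\item All elements are polynomials. Their maximal degree $k$ is at least $2$, because $V_{uw}''\in\mathcal A_w$. If $a_w$ has degree $k$, then $(a_w^2)'$ has degree $2k-1>k$, again a contradiction.
\end{itemize}

By the claim, for each $w$ the functionals $a\mapsto a_w(z)$ span an infinite-dimensional space as $z$ varies. We may therefore choose the values $z_w$ one after another so that the functionals $a\mapsto a_w(z_w)$ are linearly independent. Then there are tuples $a^{(l)}\in\mathcal A$, one per neighbour, with $\det\big(a^{(l)}_w(z_w)\big)\ne0$. The $z_w$ can be prescribed independently by choosing the $q_w$, so this determinant is not identically zero on $\X$. By Cramer's rule, every neighbour is reached.\hfill$\square$

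\subsection*{Entropy production at any coupling}

Here we prove Theorem~\ref{thm:gas}(a). Let $T_a$ add $a\in\T^d$ to all positions, and let $B_v$ add $v\in\R^d$ to all momenta. Translation invariance of $\Phi$ gives
\[
\phi_t\circ T_a=T_a\circ\phi_t,\qquad \phi_t\circ B_v=T_{tv}\circ B_v\circ\phi_t .
\]

\emph{The relaxed ensemble is translation-invariant.} Let $\psi$ be a mode of frequency $\omega$, multiplied by $\sqrt\mu$ so that it lies in $L^2(dx)$. Decompose it into Fourier components $\psi_m$ satisfying $\psi_m\circ T_a=e^{2\pi im\cdot a}\psi_m$. Each of these has frequency $\omega$. By the second identity above,
\[
\psi_m\circ B_v\circ\phi_t=e^{i(\omega-2\pi m\cdot v)t}\,\psi_m\circ B_v .
\]
Eigenfunctions with different frequencies are orthogonal, so $\psi_m\circ B_v\perp\psi_m$ whenever $m\cdot v\ne0$. Letting $v\to0$ shows that $\psi_m=0$ for $m\neq0$. As $\mu$ is translation-invariant, so are all modes, and therefore so is $\bar\rho_0$.

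\emph{A lower bound on $\Delta$.} Choose linearly independent $m_1,\dots,m_r\in\mathbb Z^d$ with $c_l=\E\,e^{2\pi im_l\cdot q_1}\neq0$. Define
\[
\hat c_l=\frac1n\sum_ke^{2\pi im_l\cdot q_k},\qquad \Theta_l=\frac{\arg\hat c_l}{2\pi}\in\T ,
\]
noting that $\hat c_l\ne0$ almost everywhere. The map $T_a$ shifts $\Theta$ by $(m_l\cdot a)_l$, and these shifts cover $\T^r$. Hence $\Theta$ is uniform under $\bar\rho_0$. By data processing and subadditivity,
\[
\Delta=D(\rho_0\|\bar\rho_0)\ge-H(\Theta)\ge-\sum_lH(\Theta_l),
\]
where the entropies are taken under $\rho_0$.

The angle between $\hat c_l$ and $c_l$ is at most $\pi|\hat c_l-c_l|/|c_l|$. Independence gives $\E|\hat c_l-c_l|^2\le1/n$. So the mean squared distance of $\Theta_l$ from $\arg c_l/2\pi$ is at most $1/(4n|c_l|^2)$. The Gaussian bound on entropy then yields
\begin{equation}\label{eq:lower}
\Delta\ge\frac r2\log n-K_1,\qquad K_1=\frac12\sum_l\log\frac{\pi e}{2|c_l|^2}\ge0 .
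\end{equation}

\emph{An upper bound on $\Omega(\bar\rho_t)$.} The energy is $\K$-measurable, so its mean is the same under $\bar\rho_t$ as under $\rho_0$. Thus $\E\sum_k|p_k|^2\le2n\varepsilon$ under $\bar\rho_t$. The torus has unit volume, so positions contribute non-positive entropy. The Gaussian bound for the momenta gives
\[
\sum_kH(\bar\rho_t^{\,k})\le\frac{nd}2\log\frac{4\pi e\varepsilon}d .
\]
Also $H(\bar\rho_t)=nH(\rho_*)+\Delta$. With $K_2=\frac d2\log(4\pi e\varepsilon/d)-H(\rho_*)$, we obtain
\[
\Omega(\bar\rho_t)\le\TC(\bar\rho_t)\le nK_2-\Delta .
\]
Theorems~\ref{thm:law} and~\ref{thm:steer} now give $\limsup_J\Omega(\rho_t)\le nK_2-(n-1)\Delta$. Inserting Eq.~\eqref{eq:lower} proves the result with $K=K_1+K_2$.\hfill$\square$

\subsection*{Entropy production at weak coupling}

Here we prove Theorem~\ref{thm:gas}(b). We apply the classical KAM theorem, in the form proved in Secs.~1--2 of Ref.~\cite{poschel}, to $\frac12|p|^2+\lambda\Phi(q)$.

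\emph{KAM theorem.} Fix an open ball $B\subset\R^{dn}$ and $0<\eta<1$. For all sufficiently small $\lambda$, there are a closed set $B'\subset B$ and a map $\Xi:\T^{dn}\times B'\to\X$ with the following properties.
\begin{itemize}
\item The set $B\setminus B'$ has volume less than $\eta$, and each $\xi\in B'$ has rationally independent coordinates.
\item $\phi_t(\Xi(\theta,\xi))=\Xi(\theta+t\xi,\xi)$ for all $t$.
\item $\Xi-\mathrm{id}$ has supremum norm and Lipschitz constant less than $\eta$.
\end{itemize}

\emph{The relaxed ensemble on the invariant tori.} The image $\Lambda$ of $\Xi$ is an invariant set. The map $\Xi$ is bi-Lipschitz, so it pulls the volume on $\Lambda$ back to a density $w$ lying between $(1-\eta)^{2dn}$ and $(1+\eta)^{2dn}$. This density is invariant under the linear flow, which is ergodic on each torus. Hence $w=w(\xi)$.

If $\psi$ is a mode of frequency $\omega$, the Fourier coefficients of $\psi\circ\Xi$ in $\theta$ satisfy $(2\pi m\cdot\xi-\omega)\psi_m(\xi)=0$ for almost every $\xi$. Hyperplanes have measure zero, so $\psi_m=0$ for $m\ne0$. Conversely, every function of $\xi$ is invariant. Thus $\K$ restricted to $\Lambda$ is generated by $\xi$, and for all $t$
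\begin{equation}\label{eq:kam}
\bar\rho_t(\Xi(\theta,\xi))=\int\rho_0(\Xi(\theta',\xi))\,d\theta' .
\end{equation}

\emph{Convergence as $\lambda\to0$.} Let $\tilde\rho(q,p)=\int\rho_0(q',p)\,dq'$. We claim that
\begin{equation}\label{eq:l1}
\lim_{\lambda\to0}\ \sup_t\|\bar\rho_t-\tilde\rho\|_1=0 .
\end{equation}
Both $\rho_0\mapsto\bar\rho_t$ and $\rho_0\mapsto\tilde\rho$ are $L^1$ contractions. It therefore suffices to prove Eq.~\eqref{eq:l1} for a continuous density $\rho_0$ with compact support in $\T^{dn}\times B$.

For such a density, Eq.~\eqref{eq:kam} and uniform continuity show that $\sup_\Lambda|\bar\rho_t-\tilde\rho|\to0$ as $\eta\to0$, uniformly in $t$. The volume of $\Lambda$ stays bounded. The bounds on $w$ and on $B\setminus B'$ give $\int_\Lambda\tilde\rho\to1$. Both functions are probability densities, so their masses outside $\Lambda$ tend to zero as well. This proves Eq.~\eqref{eq:l1}.

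\emph{Conclusion.} Return to $\rho_0=\rho_*^{\otimes n}$, and let $\gamma\propto e^{-\beta|p|^2/2}$. For $\lambda\le1$, the canonical density $\mu$ is comparable to $\gamma$, uniformly in $\lambda$. So $\bar\rho_t$ and $\tilde\rho$ are bounded by a fixed multiple of $\gamma$. By Lemma~\ref{lem:cont} and Eq.~\eqref{eq:l1}, all joint and marginal entropies of $\bar\rho_t$ converge to those of $\tilde\rho$, uniformly in $t$.

Under $\tilde\rho$ the particles are independent, and each has entropy $H(\rho_*)+\sigma$. Hence $\sup_t|\Omega(\bar\rho_t)|\to0$ and $\Delta\to n\sigma$. Theorem~\ref{thm:steer} applies for every $\lambda>0$, so Eq.~\eqref{eq:law} completes the proof. Together with Theorem~\ref{thm:relax}, Eq.~\eqref{eq:l1} also shows that any $n-1$ particles become independent in this limit.\hfill$\square$

\appendix

\section{Harmonic forces produce no net synergy from identical Gaussian particles}

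Let $\X_j=\R^2$ and let $\mathcal H$ be quadratic. Start the particles independently from a common Gaussian whose covariance has determinant $s^2>0$. Then $\rho_t$ is Gaussian. Let $S$ be its covariance divided by $s$, a rescaling that leaves $\Omega$ unchanged.

Initially $S$ is symplectic, because its $2\times2$ diagonal blocks have determinant one. The flow acts by symplectic matrices, so $S$ remains symplectic. Hence $\det S=1$ and $S^{-1}=\mathsf J^{\top}S\,\mathsf J$, where the symplectic form $\mathsf J$ acts on each particle separately. In particular, the diagonal blocks of $S$ and of $S^{-1}$ have equal determinants. Therefore
\[
\Omega(\rho_t)=\frac12\sum_j\log\frac{\det S_{jj}}{\det(S^{-1})_{jj}}-\log\det S=0
\]
at all times, however strongly the particles become correlated.

\end{document}
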